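\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Mp}{\mathcal{M}_{\pi}}
\newcommand{\AX}{\mathbb{A}}
\newcommand{\CX}{\mathbb{C}}
\newcommand{\MHS}{\mathrm{MHS}}

\title{On Proving the Duality of `Why?' and `Why Not?' Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A prediction of a Machine Learning (ML) model can be explained by a
minimal set of feature values that forces it, or by a minimal set whose
modification can overturn it. Ignatiev, Narodytska, Asher and
Marques-Silva showed that the explanations of each kind are exactly the
minimal hitting sets of those of the other kind. This paper proves both
halves of their theorem at once, from the definitions, with one chain of
four equivalences. The proof invokes no outside result and needs no
separate verification of minimality. The underlying idea is classical,
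and the simplification lies in how it is arranged.
\end{abstract}

\section{Introduction}

Formal approaches to explainable AI study two kinds of local
explanations. An abductive explanation (AXp) answers a `Why?' question by
naming feature values that guarantee a prediction~\cite{scd18,inm19}. A
contrastive explanation (CXp) answers a `Why Not?'
question~\cite{miller19} by naming features through which the prediction
can be changed. Ignatiev, Narodytska, Asher and
Marques-Silva~\cite[Theorem~1]{inam20} proved that AXps and CXps are each
other's minimal hitting sets. This duality remains a standard tool for
enumerating explanations~\cite{ms22,ism26}.

The original proof translates AXps into minimal unsatisfiable subsets
(MUSes) and CXps into minimal correction subsets (MCSes). The
combinatorial work is then left to the duality between MUSes and
MCSes~\cite{reiter87,bl03}. Later work argues directly, often in extended
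settings. Izza et al.~\cite{iim22} show by contradiction that an AXp hits
every CXp, and by a second contradiction that it does so minimally.
B\'ejar et al.~\cite{bmpm23} prove two mirror-image lemmas and follow
them with a minimality argument. Huang and Marques-Silva~\cite{hm23}
sketch one half and obtain the other by analogy. A recent
tutorial~\cite[Section~6.1]{sl26} gives a short argument that the AXps
are the minimal hitting sets of the CXps.

This paper examines an arbitrary split of the instance into a fixed part
and a free part. Whether the fixed part forces the prediction can be
expressed through CXps and also through AXps, and these two expressions
are the two halves of the theorem. As a result, the proof needs no
translation to inconsistent formulas, no argument by contradiction, no
check of minimality, and no second pass for the converse.

The idea of examining splits is not new. It is the partition property of
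the blocking systems of Edmonds and Fulkerson~\cite{ef70}, and
Slaney~\cite{slaney14} develops the same set-theoretic view for conflicts
and diagnoses. These are the closest earlier works. The saving claimed
here is over the proofs of the full theorem described above. Over the
abstract set-theoretic argument, only a more compact arrangement is
claimed, and no conceptual advance.

\section{Preliminaries}

\paragraph{Classifiers and Entailment.}
The setting is that of~\cite{inam20}. There are finitely many features
$f_1,\ldots,f_L$, with domains $D_1,\ldots,D_L$. A \emph{literal} is a
condition $(f_i=v)$ with $v\in D_i$, and an \emph{instance} is a set
consisting of one literal for each feature. For a class $\pi$, the
predicate $\Mp(X)$ states that the model predicts $\pi$ on the instance
$X$.

Throughout, $\tau$ is a fixed instance with prediction $\pi$. For
$\sigma\subseteq\tau$, we write $\sigma\vDash\Mp$ if $\Mp(X)$ holds for
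every instance $X\supseteq\sigma$. Enlarging $\sigma$ can only remove
instances from this condition. Hence entailment survives the addition of
literals of $\tau$, and non-entailment survives their removal.

\paragraph{Hitting Sets.}
Minimality always refers to set inclusion. Let $\mathbb{S}$ be a family
of subsets of $\tau$. A set $\eta\subseteq\tau$ \emph{hits} $\mathbb{S}$
if it intersects every member of $\mathbb{S}$. The family of minimal such
sets is denoted by $\MHS(\mathbb{S})$.\footnote{Requiring
$\eta\subseteq\tau$ loses nothing, since an element outside $\tau$ can be
deleted from any hitting set.}

\paragraph{Running Example.}
The examples are for illustration only, and the proof does not use them.

\begin{example}\label{ex:run}
The textbook decision tree~\cite{pm10} used in~\cite{inam20} tests three
binary features. It predicts $\mathsf{skips}$ if an item is long, or if
it is a follow-up by an unknown author. Otherwise it predicts
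$\mathsf{reads}$. We omit a fourth feature, which the tree never tests,
and take $\tau=\{l,t,a\}$, where
\[
l=(\mathsf{Length}=\mathsf{long}),\quad
t=(\mathsf{Thread}=\mathsf{followUp}),\quad
a=(\mathsf{Author}=\mathsf{unknown}).
\]
The prediction is $\pi=\mathsf{skips}$.
\end{example}

\section{Abductive vs.\ Contrastive Explanations}

\subsection{Defining AXps \& CXps}

Both notions are those of~\cite{inam20}.

\begin{definition}[Abductive Explanation]\label{def:axp}
An AXp is a set that is minimal among the $\sigma\subseteq\tau$ with
$\sigma\vDash\Mp$. The family of all AXps is denoted by $\AX$.
\end{definition}

\begin{definition}[Contrastive Explanation]\label{def:cxp}
A CXp is a set that is minimal among the $\rho\subseteq\tau$ with
$\tau\setminus\rho\nvDash\Mp$. The family of all CXps is denoted by
$\CX$.
\end{definition}

\begin{example}
In Example~\ref{ex:run}, the prediction is forced by $l$ alone, or by $t$
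and $a$ together. Overturning it requires changing the length and one
other feature. Thus $\AX=\{\{l\},\{t,a\}\}$ and
$\CX=\{\{l,t\},\{l,a\}\}$.
\end{example}

\subsection{Proving the Duality}

\begin{theorem}[Ignatiev et al.~\cite{inam20}]\label{th:dual}
$\AX=\MHS(\CX)$ and $\CX=\MHS(\AX)$.
\end{theorem}

\begin{proof}
The conditions in Definitions~\ref{def:axp} and~\ref{def:cxp} are both
inherited by supersets within $\tau$. A set satisfies such a condition
iff it contains a minimal set satisfying it: `if' is inheritance, and for
`only if' take a satisfying subset of least size. Hence, for every
$\sigma\subseteq\tau$ and its complement $\rho=\tau\setminus\sigma$,
\begin{align}
\sigma\text{ hits }\CX
  &\iff \rho\text{ contains no CXp}      \label{e1}\\
  &\iff \sigma\vDash\Mp                  \label{e2}\\
  &\iff \sigma\text{ contains an AXp}    \label{e3}\\
  &\iff \rho\text{ does not hit }\AX.    \label{e4}
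\end{align}
Steps (\ref{e2}) and (\ref{e3}) are the observation just made. Steps
(\ref{e1}) and (\ref{e4}) hold because a subset of $\tau$ is disjoint
from one of $\sigma,\rho$ exactly when it lies in the other.

So the sets that hit $\CX$ are the $\sigma$ with $\sigma\vDash\Mp$, and
the sets that hit $\AX$ are the $\rho$ with
$\tau\setminus\rho\nvDash\Mp$. By definition, the minimal such sets are
the AXps and the CXps, respectively.\qed
\end{proof}

\begin{example}
For the split $\sigma=\{t,a\}$, $\rho=\{l\}$, all five statements of the
chain are true. In particular, $\sigma$ meets both CXps and $\rho$ misses
the AXp $\{t,a\}$. For $\sigma=\{a\}$, $\rho=\{l,t\}$, all five are
false. Now $\sigma$ misses the CXp $\{l,t\}$ and $\rho$ meets both AXps.
\end{example}

\paragraph{Discussion.}
The proof establishes equality of families. Thus every explanation is a
minimal hitting set of the other family, and every such minimal hitting
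set is an explanation. Nothing is assumed about the domains, the number
of classes, or the representation of the model. A constant classifier
needs no special treatment: there $\AX=\{\emptyset\}$ and
$\CX=\emptyset$, so every set hits $\CX$ and no set hits $\AX$.

Steps (\ref{e1}) and (\ref{e2}) are, in substance, the argument
of~\cite{sl26} for the first identity. The second identity could be
deduced from the first by the theorem that
$\MHS(\MHS(\mathbb{S}))=\mathbb{S}$ whenever the members of $\mathbb{S}$
are pairwise incomparable~\cite{ef70}. Continuing the chain for two more
steps makes that theorem unnecessary.

The only facts used are that $\tau$ is finite and that the condition
$\sigma\vDash\Mp$ is inherited by supersets. (The role of the latter is
studied in~\cite{iim22}.) The same lines therefore prove the result on
which the original proof relies. Let $\mathcal{B}$ be a background
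theory, let $\tau$ be a finite set of clauses inconsistent with it, and
replace $\sigma\vDash\Mp$ by $\mathcal{B}\cup\sigma\vDash\bot$.
Definitions~\ref{def:axp} and~\ref{def:cxp} then define MUSes and MCSes,
and Theorem~\ref{th:dual} becomes their duality~\cite{reiter87,bl03}.

\section{Conclusions}

This paper derives the duality between abductive and contrastive
explanations directly from their definitions. For any split of an
instance, the fixed part forces the prediction exactly when it hits the
CXps, and exactly when the free part fails to hit the AXps. Both halves
of the theorem follow by taking minimal sets.

\end{document}
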